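# An Exponential Benefit of Unstable Step Sizes in Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare gradient descent below and above its stability threshold, keeping the network, the initialization and the data fixed. We give a regression problem with Gaussian inputs on which a two-layer ReLU network needs exponential time under gradient flow, and under every schedule of stable step sizes. With a constant step size just above the threshold, the same network learns in polynomial time. The instability produces a loss spike, during which the neurons find the relevant subspace without help from the labels. With gradient clipping and one step size decay, every constant initial step size above 2 succeeds, and every one below 2 fails.

## 1 Introduction

Classical analyses of gradient descent (GD) require a step size below $2/\lambda$, where $\lambda$ is the largest curvature of the loss. Neural networks are routinely trained outside this range. The loss may rise sharply before it falls, which is called a *catapult* (Lewkowycz et al., 2020), or oscillate at the *edge of stability* (Cohen et al., 2021). Experiments suggest that this instability improves the learned features (Zhu et al., 2024).

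What instability provably contributes to learning has remained open. For networks trained on data, known results give polynomial speedups, better test error at a fixed sample size, or qualitative changes in simplified models (see Section 5). We address the computational form of the question:

> *Can an unstable step size make a network learn, in polynomial time, a target that takes the same network exponential time with stable step sizes or gradient flow?*

**Our Contributions.** We show that it can. To our knowledge, this is the first superpolynomial separation between step sizes for a randomly initialized ReLU network.

The inputs are Gaussian, and the target depends on an unknown subspace in which they have slightly smaller variance. The target can be chosen so that its correlation with unaligned neurons is exponentially small. In Section 3 we show that stable GD then stays near its initialization for exponential time (Theorem 1).

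In Section 4 we show that an unstable step size makes the mean prediction oscillate. The oscillation turns the neurons toward the low-variance subspace. This lowers the curvature and ends the oscillation, and the same constant step size then fits the target (Theorem 2). For plain GD the successful step sizes form a narrow window. Gradient clipping removes the need to tune them (Theorem 3).

| Step size | Outcome on the same problem |
|---|---|
| Gradient flow, or any stable schedule | no progress for time $2^{\Omega(d\log d)}$ (Theorem 1) |
| Constant, just above the threshold | loss at most $1/d$ in $\mathrm{poly}(d)$ steps (Theorem 2) |
| Any constant $\eta>2$, with clipping and one decay | loss at most $1/d$ in $\mathrm{poly}(d)$ steps (Theorem 3) |

## 2 Networks, Step Sizes and Stability

**The Learning Problem.** Let $V\subset\mathbb R^d$ be an unknown subspace of fixed dimension $r\ge2$, with orthogonal projection $P$. The inputs are
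$$x=\Sigma^{1/2}z,\qquad z\sim\mathcal N(0,I),\qquad \Sigma=I-P/2 .$$
The class $\mathcal F_B$ consists of the ReLU teachers
$$y(x)=\mathbb E_\psi\big[\alpha(\psi)\,[\psi\cdot z]_+\big],\qquad |\alpha|\le B,\quad \mathbb E_\psi\alpha=0,$$
where $\psi$ is uniform on the unit sphere of $V$. Norms and inner products of functions are those of $L^2(x)$. Thus $\mathbb Ey=0$ and $\|y\|\le B$. The loss is $L(\theta)=\frac12\|f_\theta-y\|^2$.

**The Model.** The width is $m=2n$, where $n=d^K$ for a fixed integer $K\ge4$. The network is
$$f_\theta(x)=c+m^{-3/4}\sum_{j=1}^m a_j[w_j\cdot x]_+ ,$$
with fixed signs $a_j=1$ and $a_{j+n}=-1$ for $j\le n$. We train $\theta=(c,w_1,\dots,w_m)$. The output scale lies between the tangent kernel and mean-field scalings.

Write $\sigma=m^{-1/4}$. We initialize $c=\sigma$ and draw $w_j=w_{j+n}\sim\mathcal N(0,I/d)$ independently for $j\le n$, pairing neurons as in Chizat et al. (2019). We write $\mathbf 1_j=\mathbf 1[w_j\cdot x>0]$, and $\operatorname{avg}_j$ for the average over neurons.

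**Gradient Descent.** Following Malach et al. (2021), *$\tau$-approximate GD* is any sequence
$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \|g_t-\nabla L(\theta_t)\|\le\tau .$$
We write $f_t=f_{\theta_t}$. Our lower bound is for exact gradients. Our upper bounds allow any $\tau\le m^{-2}$, so they cover exact GD as well as fresh mini-batches of polynomial size.

**The Stability Threshold.** Define
$$N(w)=\|\Sigma^{1/2}w\|,\qquad S(w)=\|\nabla N(w)\|^2=\frac{w^\top\Sigma^2w}{w^\top\Sigma w}\in[\tfrac12,1].$$
Then $\mathbb E[w\cdot x]_+=N(w)/\sqrt{2\pi}$. For a function $h$ with mean $A$ and centered part $\tilde h=h-A$, we have $\mathbb E[h\,\partial_cf]=A$ and
$$\mathbb E[h\nabla_{w_j}f]=\sigma^3a_j\Big(\frac{A}{\sqrt{2\pi}}\nabla N(w_j)+\mathbb E[\tilde h\mathbf 1_jx]\Big).\tag{1}$$
Since $\|\mathbb E[\tilde h\mathbf 1_jx]\|\le\|\tilde h\|$ and $m\sigma^6=\sigma^2$,
$$\|\mathbb E[h\nabla f]\|^2\le A^2+\sigma^2\Big(\frac{|A|}{\sqrt{2\pi}}+\|\tilde h\|\Big)^2.\tag{2}$$

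We measure curvature by the top eigenvalue of the tangent kernel, $\lambda=\sup_{\|h\|=1}\|\mathbb E[h\nabla f]\|^2$. At initialization $S(w_j)=1-o(1)$. Hence (2) and the choice $h=1$ give $\lambda=1+(1+o(1))\sigma^2/(2\pi)$. We therefore parametrize step sizes as
$$\eta(\mu)=\frac{2}{1+\mu\sigma^2/(2\pi)} .$$
For fixed $\mu$, this step size is *stable* (below $2/\lambda$) if $\mu>1$, and *unstable* if $\mu<1$.

**Conventions.** Asymptotics are for $d\to\infty$, and all statements are for sufficiently large $d$. By Gaussian tail bounds and Markov's inequality, the initialization satisfies the following with probability $1-o(1)$. We assume these properties throughout.

- **(I1)** $|\|w_j\|^2-1|\le d^{-1/4}$ and $\|Pw_j\|\le d^{-1/2}\log d$ for all $j$.
- **(I2)** $|w_i^\top\Sigma w_j|\le d^{-1/3}$ for all $i<j\le n$.
- **(I3)** $\operatorname{avg}_j\|Pw_j\|^{-1}\le\sqrt d\log d$.
- **(I4)** $\|\operatorname{avg}_j\alpha(\psi_j)[\psi_j\cdot z]_+-y\|\le B\sigma$, where $\psi_j=Pw_j/\|Pw_j\|$.

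The neurons $v$ and $v\pm\Delta$ have the same activation outside the wedge $\Omega(v,\Delta)=\{x:|v\cdot x|\le|\Delta\cdot x|\}$. The next claim bounds the effect of these wedges. All claims are proved in the appendices.

**Claim 1.** *Let $\|v\|,\|v'\|\in[\frac12,2]$, $\Omega=\Omega(v,\Delta)$ and $\Omega'=\Omega(v',\Delta')$. For an absolute constant $C$ and every vector $q$,*
$$\|\mathbf 1_\Omega\,q\cdot x\|\le C\|q\|\|\Delta\|^{1/2}.$$
*If the correlation of $v\cdot x$ and $v'\cdot x$ is at most $\frac12$ in absolute value, then*
$$\mathbb E\big[\mathbf 1_\Omega\mathbf 1_{\Omega'}|\Delta\cdot x||\Delta'\cdot x|\big]\le C\|\Delta\|^2\|\Delta'\|^2 .$$

## 3 Stable Step Sizes Need Exponential Time

**The Hard Target.** Take $r=2$, and let $(\rho,\phi)$ be the polar coordinates of $Pz$. For even $k\ge6$, which may depend on $d$, set
$$y_k=\rho\cos(k\phi).$$
Targets of high angular frequency were used for correlational query lower bounds by Diakonikolas et al. (2020). We have $\|y_k\|=1$, so the zero predictor has loss $\frac12$. Also $y_k\in\mathcal F_B$ with $B=\pi k^2$, because
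$$\frac1{2\pi}\int_0^{2\pi}\cos(k\phi')\,[\cos(\phi-\phi')]_+\,d\phi'=\frac{(-1)^{k/2+1}}{\pi(k^2-1)}\cos(k\phi).$$

We split the gradient into a label-free part and a label correlation, as in Malach et al. (2021):
$$\nabla L=\mathbb E[f\nabla f]-\mathbb E[y\nabla f].$$
The second part is negligible while the neurons are far from $V$.

**Claim 2.** *If $\|P\Sigma^{1/2}w\|\le d^{-1/4}N(w)$, then $\|\mathbb E[y_k\mathbf 1[w\cdot x>0]\,x]\|\le d^{-k/5}$.*

It remains to show that the label-free part cannot move the neurons toward $V$, even over exponential time. For $j\le n$, write $w_j=v_j+\Delta_j$ and $w_{j+n}=v_j-\Delta_j$, and let $\|\Delta\|^2=\sum_{j\le n}\|\Delta_j\|^2$. The network vanishes on the linear subspace $\{c=0,\Delta=0\}$. Let $u=(c,\Delta,-\Delta)$ be the component of $\theta$ orthogonal to this subspace.

Call $\theta$ *trapped* if $\|u\|\le2\sigma$ and every $v_j$ is within $d^{-1/2}$ of its initial value. In this section, $\kappa$ and $C$ denote positive constants that depend only on $K$ and $\mu$.

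**Claim 3.** *Let $\theta$ be trapped, $\tilde f=f-\mathbb Ef$, and $e=f-\nabla f\cdot u$. Then*
$$\|\tilde f\|\ge\kappa\sigma^3\|\Delta\|,\qquad \|e\|\le C\sqrt\sigma\,\|\tilde f\|,\qquad|\mathbb Ee|\le C\sigma^2\|\tilde f\|.$$

**Theorem 1.** *Fix $\mu>1$ and $K\ge4$. With probability $1-o(1)$ over the initialization, exact GD on $y_k$ with any step sizes $0\le\eta_t\le\eta(\mu)$ satisfies*
$$L(\theta_T)\ge\tfrac12-2m^{1/4}d^{-k/5}\qquad\text{whenever}\qquad\sum_{t<T}\eta_t\le d^{k/5}.$$
*The step sizes may be chosen adaptively. The same bound holds for gradient flow up to time $d^{k/5}$.*

*Proof.* We show that any label-free movement of a midpoint $v_j$ is paid for by a decrease in $\|u\|$, which starts at $\sigma$.

Let $\theta$ be trapped. Put $A=\mathbb Ef$, $G=\mathbb E[f\nabla f]$ and $Q^2=\sigma^2A^2+\|\tilde f\|^2$. By (2),
$$\|G\|^2\le\Big(1+\frac{1+\mu}2\cdot\frac{\sigma^2}{2\pi}\Big)A^2+C\sigma^2\|\tilde f\|^2 .$$
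So $2\|f\|^2-\eta\|G\|^2\ge\kappa Q^2$ for all $\eta\le\eta(\mu)$. Also $G\cdot u=\|f\|^2-\langle f,e\rangle$, and Claim 3 gives
$$|\langle f,e\rangle|\le|A||\mathbb Ee|+\|\tilde f\|\|e\|=o(Q^2).$$
After the label-free step $\theta-\eta G$, the new component $u^+$ therefore satisfies
$$\|u^+\|^2\le\|u\|^2-2\eta\,G\cdot u+\eta^2\|G\|^2\le\|u\|^2-\kappa\eta Q^2 .$$
Claim 3 and the bound $|c|\le|A|+2\sigma\|\Delta\|$ give $\|u\|\le C\sigma^{-3}Q$. Hence
$$\|u^+\|\le\|u\|-\kappa\eta\sigma^3Q .$$
By (1), the same step moves each $v_j$ by at most $C\eta\sigma^3(|A|\|\Delta_j\|+\|\tilde f\|)\le C\eta\sigma^3Q$.

By (I1) and Claim 2, the label correlation has norm at most $\sigma d^{-k/5}$ at every trapped point. Suppose that $\theta_0,\dots,\theta_{T-1}$ are trapped and $\sum_{t<T}\eta_t\le d^{k/5}$. Summing over steps gives
$$\|u_T\|+\kappa\sigma^3\sum_{t<T}\eta_tQ_t\le\|u_0\|+\sigma=2\sigma .$$
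Each midpoint has then moved by at most $C\sigma\le d^{-1/2}$. So $\theta_T$ is trapped, and the induction continues.

By homogeneity, $\langle f_T,y_k\rangle=\theta_T\cdot\mathbb E[y_k\nabla f]\le2\sqrt m\,\sigma d^{-k/5}$. The result follows from $L\ge\frac12-\langle f,y_k\rangle$. For gradient flow, replace the sums by integrals. ∎

## 4 Unstable Step Sizes Learn in Polynomial Time

Let $A_t=\mathbb E[f_t-y]$ be the mean residual, and $\tilde R_t=f_t-y-A_t$ the centered residual. By (1), up to the gradient error, the updates are $c\leftarrow c-\eta_tA_t$ and
$$w_j\leftarrow w_j-a_j\epsilon_t\nabla N(w_j)+D_j,\qquad\epsilon_t=\frac{\eta_t\sigma^3A_t}{\sqrt{2\pi}},\qquad D_j=-\eta_t\sigma^3a_j\mathbb E[\tilde R_t\mathbf 1_jx].\tag{3}$$

The direction $\nabla N$ depends only on the input distribution. Malach et al. (2021) used a nonzero mean residual to read the input distribution in one step of a specially built model. Here $A_t$ alternates in sign, so its first-order effect cancels. Its second-order effect accumulates.

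### 4.1 Oscillation Aligns the Neurons

Let $\bar w_j(s)$ solve $\dot w=-\nabla S(w)$, starting from the initial $w_j$. Define
$$\xi_j(s)=\frac{\|P\bar w_j(s)\|^2}{\|\bar w_j(s)\|^2},\qquad\bar S(s)=\operatorname{avg}_jS(\bar w_j(s)).$$
This flow aligns the neurons with $V$ at time about $\log d$.

**Claim 4.** *The flow preserves $\|\bar w_j\|$ and the direction $\psi_j$ of $P\bar w_j$, and $\bar S$ is nonincreasing. For fixed $\beta<1$, $\bar S(\beta\log d)=1-o(1)$. For fixed $\beta>1$ and all $s\ge\beta\log d$,*
$$\operatorname{avg}_j\sqrt{1-\xi_j(s)}\le d^{(1-\beta)/2+o(1)},\qquad\bar S(s)=\tfrac12+o(1).$$

GD follows this flow on the clock
$$s_t=\tfrac14\sum_{l<t}\epsilon_l^2 .$$
Call a run *$\Gamma$-controlled up to time $T$* if $T\le d^\Gamma\sigma^{-2}$, $B\le d^\Gamma$, and for all $t<T$,
$$\eta_t\le\Gamma,\qquad|A_t|\le d\sigma^{-2},\qquad s_t\le\Gamma\log d .$$
We write $X\lesssim Y$ or $X=O^*(Y)$ when the norm of $X$ is at most $d^CY$, where **$C$ depends on $\Gamma$ but not on $K$**. We always take $K$ large in terms of $\Gamma$, so that the positive powers of $\sigma$ below dominate these factors.

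**Claim 5.** *If a run is $\Gamma$-controlled up to time $T$, then for all $t\le T$,*
$$\max_j\|w_{j,t}-\bar w_j(s_t)\|\lesssim\sigma,\qquad\|\tilde R_t\|\lesssim1 .$$

**Claim 6.** *Under the same assumption, there are numbers $\gamma_t=O^*(1)$ such that, for all $t<T$, $|\gamma_{t+1}-\gamma_t|\lesssim\sigma^{3/2}(|A_t|+1)$ and*
$$A_{t+1}=\Big(1-\eta_t\Big(1+\frac{\sigma^2\bar S(s_t)}{2\pi}\Big)\Big)A_t-\eta_t\sigma^2\gamma_t+O^*(\sigma^3|A_t|+\sigma^5).$$

Once the neurons are aligned and the oscillation has stopped, the network fits the target.

**Claim 7.** *Let a run be $\Gamma$-controlled up to time $T$. Suppose that $s_{T_1}\ge\beta\log d$ for a fixed $\beta>1$. Suppose also that for $T_1\le t\le T$ we have $|A_t|\le\sigma$ and the step size is a constant in $[1,2]$. Put $\Lambda=\sigma^{-1}\max_j\|w_{j,T_1}-\bar w_j(s_{T_1})\|$. Then*
$$\|f_T-y\|\le B\,d^{(1-\beta)/2+o(1)}+\frac{\Lambda+2B}{\sigma\sqrt{T-T_1}}+O^*(\sqrt\sigma).$$

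### 4.2 With a Constant Step Size

For $\mu\in(\frac12,1)$, the step size $\eta(\mu)$ is unstable at initialization and stable after alignment.

**Theorem 2.** *Fix $\mu\in(\frac12,1)$ and $0<p<\frac{1-\mu}{2\mu-1}$. There are constants $C$ and $K_0$ such that the following holds for every fixed $K\ge K_0$, every $V$, and every $y\in\mathcal F_B$ with $1\le B\le d^p$. With probability $1-o(1)$ over the initialization, every run of $m^{-2}$-approximate GD with constant step size $\eta(\mu)$ satisfies*
$$\|f_T-y\|\le B\,d^{-p}\qquad\text{at}\quad T=\lceil d^C\sqrt m\rceil .$$

*Proof.* We relate the energy of the oscillation to the clock $s_t$. This relation forces the oscillation to last until the neurons are aligned, and then to stop.

Let $\beta^*=1/(2\mu-1)$, and fix $\beta$ with $2p+1<\beta<\beta^*$. Let $\Gamma\ge\beta^*+2$, and consider times up to $d^\Gamma\sigma^{-2}$.

*The oscillating coordinate.* Put $Z_t=A_t+\sigma^2\gamma_t$, so that $Z_0=\sigma+O^*(\sigma^2)$. While the run is controlled, Claim 6 and $\eta(\mu)=2+O(\sigma^2)$ give
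$$Z_{t+1}=-\Big(1+\frac{\sigma^2}\pi\big(\bar S(s_t)-\mu\big)\Big)Z_t+O^*\big(\sigma^3|Z_t|+\sigma^{7/2}\big).\tag{4}$$
Let $T_1$ be the first time at which $|Z_t|<\sigma/2$, and define $H_t=\sigma^4Z_t^2/4$. For $t<T_1$, the error in (4) is $O^*(\sigma^{5/2}|Z_t|)$, and $A_t=Z_t(1+O^*(\sigma))$. Therefore
$$s_{t+1}-s_t=\frac{2\sigma^2}\pi H_t\,(1+O^*(\sigma)),\qquad H_{t+1}-H_t=\big(\bar S(s_t)-\mu+O^*(\sqrt\sigma)\big)(s_{t+1}-s_t).\tag{5}$$

*The energy identity.* The increments of $s_t$ are $O^*(\sigma^2)$, and $\bar S$ is monotone. Summing (5) thus gives, for $t\le T_1$,
$$H_t=\int_0^{s_t}(\bar S(s)-\mu)\,ds+o(1).$$
By Claim 4,
$$\frac{H_t}{\log d}=\Psi\Big(\frac{s_t}{\log d}\Big)+o(1),\qquad\Psi(b)=\tfrac12\min(b,1)-(\mu-\tfrac12)b .\tag{6}$$
The function $\Psi$ is positive on $(0,\beta^*)$, negative beyond $\beta^*$, and at most $\frac12$. Since $H_t\ge0$, (6) implies $s_t\le(\beta^*+o(1))\log d$. It also implies $|A_t|\le3\sigma^{-2}\sqrt{\log d}$. By induction, the run stays controlled until $T_1$.

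*The three stages.* In the following list, $\kappa>0$ depends on $\mu$ and $\beta$.

1. While $s_t\le\frac12\log d$, we have $\bar S(s_t)-\mu\ge\kappa$. So $|Z_t|$ grows by a factor $1+\Omega(\sigma^2)$ per step, and this stage lasts $O(\sigma^{-2}\log m)$ steps.
2. While $\frac12\log d<s_t\le\beta\log d$, (6) gives $H_t\ge\kappa\log d$. By (5), this stage lasts $O(\sigma^{-2})$ steps.
3. Once $s_t>\beta\log d$, we have $\bar S(s_t)-\mu\le-\kappa$. So $|Z_t|$ decays geometrically, and falls below $\sigma/2$ within $O(\sigma^{-2}\log m)$ steps.

The time $T_1$ cannot occur in the first two stages. Hence $s_{T_1}>\beta\log d$ and $T_1\le d\sigma^{-2}$.

After $T_1$, (4) gives $|Z_{t+1}|\le(1-\Omega(\sigma^2))|Z_t|+O^*(\sigma^{7/2})$. Thus $|Z_t|\le\sigma/2$ and $|A_t|\le\sigma$ from then on, and the clock advances by only $O^*(\sigma^6)$. The run is therefore controlled up to time $d^\Gamma\sigma^{-2}$.

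*Choosing the constants.* First apply this argument with $\Gamma=\beta^*+2$. Claim 5 gives $\Lambda\le d^{C_1}$, with $C_1$ depending only on $\mu$. Next choose $C$ so large that the middle term in Claim 7 is at most $d^{-p-1}$ for $T=\lceil d^C\sigma^{-2}\rceil$. Finally, apply the argument with $\Gamma=C+\beta^*+2$, and take $K_0$ large. Since $(\beta-1)/2>p$, Claim 7 gives the result. ∎

By (6), the loss rises to order $m\log d$ before it falls, so the run is a catapult. Combining Theorems 1 and 2 answers our question.

**Separation 1.** *Fix $\mu\in(\frac12,\frac59)$ and $\mu'>1$. For the target $y_{2d}$ and a suitable polynomial width, with probability $1-o(1)$ over the initialization:*

- *[Unstable] exact GD with constant step size $\eta(\mu)$ reaches loss at most $1/d$ in $\mathrm{poly}(d)$ steps, but*
- *[Stable] gradient flow, and exact GD with any step sizes at most $\eta(\mu')$, have loss at least $\frac12-2^{-\Omega(d\log d)}$ for time $2^{\Omega(d\log d)}$.*

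*For every $\mu\in(\frac12,1)$ there is a target with final loss $d^{-\Omega(1)}$ in the first case and time $\exp(d^{\Omega(1)})$ in the second.*

*Proof.* For $\mu<\frac59$, apply the two theorems with $p=4$, $k=2d$ and $B=4\pi d^2$. For general $\mu$, take any admissible $p$ and $k=2\lceil d^{p/4}\rceil$. ∎

### 4.3 With Gradient Clipping

The window in Theorem 2 has width $\Theta(m^{-1/2})$, because alignment cannot reduce the curvature contributed by the output bias. Clipping keeps the oscillation bounded for larger step sizes as well. Consider
$$\theta_{t+1}=\theta_t-\hat\eta_t\min\Big(1,\frac{\sqrt m}{\|g_t\|}\Big)g_t,\qquad\hat\eta_t=\begin{cases}\eta&t<T_0,\\1&t\ge T_0,\end{cases}\tag{7}$$
where $T_0=\lceil4\pi(p+1)\sqrt m\log d\rceil$.

**Theorem 3.** *Fix any $\eta>2$ and $p>0$. The conclusion of Theorem 2 holds for the iteration (7), with $C$ and $K_0$ depending on $\eta$ and $p$.*

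*Proof.* The iteration is approximate GD with effective step sizes $\eta_t\le\eta$. While it is controlled, Claim 6 gives
$$A_{t+1}=(1-\eta_t)A_t+O^*(\sigma^2|A_t|+\sigma^2).\tag{8}$$
Put $M=\sqrt m=\sigma^{-2}$. By (1) and Claim 5, $\|g_t\|=|A_t|+O^*(\sigma^{-1})$. So clipping is inactive when $|A_t|\le M/2$. In general,
$$A_{t+1}=A_t-\hat\eta_t\operatorname{sign}(A_t)\min(|A_t|,M)$$
up to an error of at most $\delta$, for some $\delta=O^*(\sigma^{-1})=o(M)$.

Since $A_0=\sigma$ and $\eta>2$, the magnitude $|A_t|$ grows geometrically. Within $O(\log m)$ steps it enters the interval
$$[M-2\delta,\ (\eta-1)M+\delta].$$
It stays there until $T_0$. Indeed, up to an error $\delta$, a magnitude $a\le M$ maps to $(\eta-1)a$, and a magnitude $a>M$ in this interval maps to $\eta M-a$.

In this interval $|\eta_tA_t|=(1+o(1))\eta M$. Each step therefore advances the clock by $(1+o(1))\eta^2\sigma^2/(8\pi)$, and
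$$s_{T_0}=\big(\eta^2/4+o(1)\big)(2p+2)\log d\ \ge\ (2p+2)\log d .$$

After $T_0$, we have $|A_{t+1}|\le(|A_t|-M)_++\delta$. Clipping thus becomes inactive within $O(1)$ steps. By (8), two more steps give $|A_t|\le\sigma$, and this bound persists.

These estimates show by induction that the run is controlled, for every sufficiently large constant $\Gamma$. Apply Claim 7 with $\beta=2p+2$, choosing the constants as in Theorem 2. ∎

**Separation 2.** *Fix $\eta_-<2<\eta_+$ with $\eta_->0$, and run (7) on $y_{2d}$ with $p=4$ and exact gradients. For a suitable polynomial width, with probability $1-o(1)$:*

- *[Above 2] initial step size $\eta_+$ gives loss at most $1/d$ in $\mathrm{poly}(d)$ steps, but*
- *[Below 2] initial step size $\eta_-$ gives loss at least $\frac12-2^{-\Omega(d\log d)}$ for $2^{\Omega(d\log d)}$ steps.*

*Proof.* Apply Theorems 3 and 1. In the second case, all effective step sizes are at most $\max(\eta_-,1)\le\eta(2)$. ∎

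## 5 Survey of Step Size Separations

The table lists the closest earlier results on the benefit of large step sizes.

| Work | Setting | Benefit of the larger step size |
|---|---|---|
| Li et al. (2019) | two-layer network, two types of patterns | lower test error at a fixed sample size |
| Ahn et al. (2023) | simplified models of a ReLU network | a threshold neuron emerges |
| Mohtashami et al. (2023) | constructed nonconvex objectives | escape from local minima |
| Lu et al. (2024) | two-layer convolutional network | weak features are learned from a fixed sample |
| Wu et al. (2024) | separable logistic regression | loss $\tilde O(1/T^2)$ in place of $\Omega(1/T)$ |
| Tsiolis et al. (2025) | single-index models | polynomially fewer samples |
| **Separations 1 and 2** | two-layer ReLU network, population loss | **polynomial in place of exponential time** |

Nguyen et al. (2026) study convergence and implicit bias at and beyond the edge of stability for a minimal ReLU classifier.

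**Drift toward lower curvature.** The principle that oscillation lowers curvature is not new. It appears in Lewkowycz et al. (2020), Arora et al. (2022) and Damian et al. (2023). The second-order term in Claim 5 is the implicit gradient regularization of Barrett and Dherin (2021). We identify where this drift takes a ReLU network, and follow it from initialization to a small loss.

**Learning from the inputs.** Daniely and Malach (2020) and Malach et al. (2021) use input distributions that reveal the target in order to separate GD from kernel methods. Mousavi-Hosseini et al. (2023) show that a high-variance spike aligned with the target can make learning easier. Abbe et al. (2025) prove hardness by comparing GD with training on random labels. In our setting, the step size decides whether the label-free dynamics extract the information in the inputs.

## 6 Conclusion and Discussion

Gradient flow can misjudge the learning time of GD by an exponential factor. A loss spike can also be the event that makes learning possible: during the spike, our network finds a subspace about which the label correlations initially give almost no signal.

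The results have limits. The network has fixed output weights, paired initialization and no hidden biases, and our polynomial exponents are large. The lower bound concerns exact gradients from the stated initialization. It does not exclude that sampling noise, or a much larger initial bias, could also produce alignment. Finally, the drift favors low-variance directions whether or not the target depends on them. Identifying the natural distributions on which it helps remains open.

## A Proofs from Sections 2 and 3

### A.1 Proof of Claim 1

Choose a four-dimensional subspace containing the images under $\Sigma^{1/2}$ of the vectors involved. Write the projection of $z$ onto it as $\varrho\omega$, where $\omega$ is uniform on the unit sphere, $\varrho$ is independent of $\omega$, and $\mathbb E\varrho^2=4$. Then $|q\cdot x|\le\varrho\|q\|$, and likewise for $\Delta$ and $\Delta'$.

Let $b=\Sigma^{1/2}v/N(v)$, and define $b'$ in the same way. On $\Omega$ we have $|b\cdot\omega|\le3\|\Delta\|$, and similarly on $\Omega'$.

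The projection of $\omega$ onto any plane is uniform on the unit disc. So $b\cdot\omega$ has bounded density, and so does the pair $(b\cdot\omega,b'\cdot\omega)$ when $|b\cdot b'|\le\frac12$. Integrating over $\varrho$ and $\omega$ gives both bounds. ∎

### A.2 Hermite Expansions

Identify the degree-$\ell$ Hermite component of a function of $z$ isometrically with a symmetric tensor. For a unit vector $b$, the component of $[b\cdot z]_+$ is $h_\ell b^{\otimes\ell}$. Here $|h_\ell|\le1$, and $h_\ell\ne0$ for every even $\ell$.

Differentiating in the direction $q$ shows that the component of $\mathbf 1[b\cdot z>0]\,q\cdot z$ is $h_\ell\mathcal T_\ell(b,q)$, where
$$\mathcal T_\ell(b,q)=(b\cdot q)\,b^{\otimes\ell}+\sum_{i=1}^\ell b^{\otimes(i-1)}\otimes q^\perp\otimes b^{\otimes(\ell-i)},\qquad q^\perp=q-(b\cdot q)b .$$
The $\ell+1$ terms are orthogonal, and each has at least $\ell-1$ factors equal to $b$. Hence, for $\ell\ge2$,
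$$\|\mathcal T_\ell(b,q)\|\ge\|q\|,\qquad\|P^{\otimes\ell}\mathcal T_\ell(b,q)\|\le(\ell+1)\|Pb\|^{\ell-1}\|q\|,\tag{9}$$
$$|\langle\mathcal T_\ell(b,q),\mathcal T_\ell(b',q')\rangle|\le(\ell+1)^2\,|b\cdot b'|^{\ell-2}\|q\|\|q'\|.\tag{10}$$

**Proof of Claim 2.** A polynomial of degree less than $k$ has only angular frequencies less than $k$. So $y_k$ has no Hermite components below degree $k$. Its other components lie in $V^{\otimes\ell}$ and have norm at most 1. By (9), for every unit vector $q$,
$$|\mathbb E[y_k\mathbf 1[w\cdot x>0]\,q\cdot x]|\le\sum_{\ell\ge k}(\ell+1)d^{-(\ell-1)/4}\le2(k+1)d^{-(k-1)/4}.$$
For large $d$ this is at most $d^{-k/5}$, uniformly in $k\ge6$. ∎

**Proof of Claim 3.** Let $W=\sum_{j\le n}\mathbf 1_{\Omega(v_j,\Delta_j)}|\Delta_j\cdot x|$. At a trapped point, (I1) and (I2) show that the unit vectors $b_j=\Sigma^{1/2}v_j/N(v_j)$ satisfy $|b_i\cdot b_j|\le d^{-1/4}$ for $i\ne j$. By Claim 1,
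$$\|W\|^2\le C\sum_j\|\Delta_j\|^3+C\|\Delta\|^4\le C\|\Delta\|^3 .$$

Let $F=2\sigma^3\sum_{j\le n}\mathbf 1[v_j\cdot x>0]\,\Delta_j\cdot x$. Then $|f-c-F|\le\sigma^3W$ pointwise.

Take $\ell=4K+6$, so that $n(\ell+1)^2d^{-(\ell-2)/4}\le\frac12$. By (9) and (10), the degree-$\ell$ component of $F$ has squared norm at least
$$2\sigma^6h_\ell^2\sum_j\|\Sigma^{1/2}\Delta_j\|^2\ge\sigma^6h_\ell^2\|\Delta\|^2 .$$
Since $\|\Delta\|\le2\sigma$, we get
$$\|\tilde f\|\ge\sigma^3\big(|h_\ell|\|\Delta\|-C\|\Delta\|^{3/2}\big)\ge\kappa\sigma^3\|\Delta\|.$$

By homogeneity $f=\nabla f\cdot\theta$, so
$$e=\sigma^3\sum_{j\le n}(\mathbf 1_j-\mathbf 1_{j+n})\,v_j\cdot x .$$
Thus $|e|\le\sigma^3W$, which gives $\|e\|\le C\sigma^3\|\Delta\|^{3/2}\le C\sqrt\sigma\|\tilde f\|$. Finally,
$$\mathbb Ee=\frac{\sigma^3}{\sqrt{2\pi}}\sum_{j\le n}v_j\cdot\big(\nabla N(v_j+\Delta_j)-\nabla N(v_j-\Delta_j)\big).$$
In the Taylor expansion, the quadratic terms cancel. The linear terms vanish because $\nabla^2N(v)v=0$. Hence $|\mathbb Ee|\le C\sigma^3\|\Delta\|^3\le C\sigma^2\|\tilde f\|$. ∎

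## B Proofs from Section 4

On the annulus $\frac12\le\|w\|\le2$, the derivatives of $N$ and $S$ of each fixed order are bounded by absolute constants. Recall that $\tau\le\sigma^8$.

### B.1 Proof of Claim 4

With $\xi=\|Pw\|^2/\|w\|^2$, we have
$$S=\frac{4-3\xi}{4-2\xi},\qquad\frac{dS}{d\xi}=-\frac1{(2-\xi)^2},\qquad\nabla\xi=\frac{2(Pw-\xi w)}{\|w\|^2}.$$
So the flow preserves $\|w\|$, only rescales $Pw$, and satisfies
$$\frac d{ds}\log\frac\xi{1-\xi}=\frac4{\|w\|^2(2-\xi)^2}.$$
By (I1), this rate is always at least $1-o(1)$, and it equals $1+o(1)$ while $\xi\le1/\log d$.

Initially $\xi_j\le d^{-1+o(1)}$. Hence $\xi_j(\beta\log d)\le d^{\beta-1+o(1)}$ for $\beta<1$. For $s\ge\beta\log d$,
$$\sqrt{1-\xi_j(s)}\le\xi_j(0)^{-1/2}\,d^{-\beta/2+o(1)},$$
and (I3) bounds the average over $j$. The statements about $\bar S$ follow from $1-S\le\xi$ and $S-\frac12\le1-\xi$. ∎

### B.2 Proof of Claim 5

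Let $\Phi_b$ be the flow of the vector field $\nabla N$ for time $b$, and put $b_t=\sum_{l<t}\epsilon_l$. We remove the oscillation by defining
$$\hat w_{j,t}=\Phi_{a_jb_t}(w_{j,t}),\qquad e_{j,t}=\hat w_{j,t}-\bar w_j(s_t).$$
Assume inductively that $\|w_j-\bar w_j\|\le\sigma^{0.9}$ for all $j$ up to time $t$. We prove the stronger bound of the claim at time $t+1$.

*Crude bounds.* The assumption gives $\|f_t-c_t\|\lesssim\sigma^{-1}$ and $\|\tilde R_t\|\lesssim\sigma^{-1}$. Hence $|c_t|\lesssim\sigma^{-2}$ and $\|D_j\|\lesssim\sigma^2$. The update of $c$ telescopes to
$$b_t=\sigma^3(c_0-c_t)/\sqrt{2\pi}+O^*(\sigma^9).$$
So $b_t$, $\epsilon_t$ and $b_{t+1}$ are all $O^*(\sigma)$.

*One step.* For $a=\pm1$, Taylor expansion gives
$$\Phi_{a\epsilon}\big(w-a\epsilon\nabla N(w)\big)=w-\tfrac{\epsilon^2}2\nabla^2N(w)\nabla N(w)+O(|\epsilon|^3)=w-\tfrac{\epsilon^2}4\nabla S(w)+O(|\epsilon|^3).$$
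The Jacobian of $\Phi_b$ is $I+O(|b|)$. With $\delta_t=s_{t+1}-s_t=\epsilon_t^2/4$, (3) therefore becomes
$$\hat w_{j,t+1}=\hat w_{j,t}-\delta_t\nabla S(\hat w_{j,t})+D_j+O^*(\sigma^3).$$
Subtracting the increment of $\bar w_j$ gives
$$\|e_{j,t+1}-e_{j,t}-D_j\|\le C\delta_t\|e_{j,t}\|+O^*(\sigma^3).\tag{11}$$

*The centered residual is dissipative.* We use homogeneity to compare with a reference network, as in Ji and Telgarsky (2020). The neurons $\bar w_j$ stay paired, so $\operatorname{avg}_ja_j[\bar w_j\cdot x]_+=0$. By Claim 1,
$$\|\mathbf 1_j\,\bar w_j\cdot x-[\bar w_j\cdot x]_+\|\le C\sigma^{1.35}.$$
Also $e_j=w_j-\bar w_j+O^*(\sigma)$ and $\|y\|\lesssim1$. Hence, in $L^2$,
$$\operatorname{avg}_ja_j\mathbf 1_j\,e_j\cdot x=\sigma(f_t-c_t)+O^*(\sigma)=\sigma\tilde R_t+\text{constant}+O^*(\sigma).$$
Since $\tilde R_t$ has mean zero,
$$\operatorname{avg}_je_j\cdot D_j=-\eta_t\sigma^4\big(\|\tilde R_t\|^2+O^*(\|\tilde R_t\|)\big).$$
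Let $X_t=\operatorname{avg}_j\|e_{j,t}\|^2$. Using $\|D_j\|\le\eta_t\sigma^3\|\tilde R_t\|$, we obtain
$$\operatorname{avg}_j\|e_j+D_j\|^2\le X_t-\eta_t\sigma^4\|\tilde R_t\|^2+O^*(\sigma^4).$$
Now apply (11), together with $O^*(\sigma^3)\|e_j\|\le d^{-\Gamma}\sigma^2\|e_j\|^2+O^*(\sigma^4)$. This yields
$$X_{t+1}\le(1+C\delta_t+d^{-\Gamma}\sigma^2)X_t-\eta_t\sigma^4\|\tilde R_t\|^2+O^*(\sigma^4).\tag{12}$$

*Summation.* In a controlled run, the product of the leading factors in (12) is $O^*(1)$. Since $X_0=0$, we get $X_l\lesssim\sigma^2$ for all $l\le t+1$. Summing (12) then gives
$$\sum_{l\le t}\eta_l\|\tilde R_l\|^2\lesssim\sigma^{-2}.$$
By Cauchy–Schwarz, $\sum_{l\le t}\|D_{j,l}\|\lesssim\sigma$ for every $j$. Iterating (11) for a single neuron now gives $\|e_{j,t+1}\|\lesssim\sigma$.

Therefore $\|w_{j,t+1}-\bar w_j(s_{t+1})\|\lesssim\sigma$, which closes the induction for large $K$. Finally, $\|\tilde R_t\|\le\sigma^{-1}\max_j\|w_j-\bar w_j\|+B\lesssim1$. ∎

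### B.3 Proof of Claim 6

We have $A_t=c_t+(\sigma\sqrt{2\pi})^{-1}\operatorname{avg}_ja_jN(w_j)$. Define
$$\gamma_t=\frac1{\sqrt{2\pi}}\operatorname{avg}_j\nabla N(w_j)\cdot\mathbb E[\tilde R_t\mathbf 1_jx].$$
By Claim 5, $|\gamma_t|\lesssim1$, and each neuron moves by at most $\nu\lesssim\sigma^3(|A_t|+1)$ in step $t$.

Expand $N$ along (3). The linear terms give the stated recursion, with $\operatorname{avg}_jS(w_j)=\bar S(s_t)+O^*(\sigma)$. The quadratic remainder is $O(\nu^2/\sigma)=O^*(\sigma^3|A_t|+\sigma^5)$, and the gradient error is smaller.

In one step, $\nabla N(w_j)$ changes by $O(\nu)$, and $\tilde R_t$ changes by at most $\nu/\sigma$. By Claim 1, the change of $\mathbf 1_j$ contributes $O^*(\sqrt\nu)$ to $\gamma_t$. Hence
$$|\gamma_{t+1}-\gamma_t|\lesssim\nu/\sigma+\sqrt\nu\lesssim\sigma^{3/2}(|A_t|+1).\qquad∎$$

### B.4 Proof of Claim 7

Let $w_j^*=\bar w_j(s_{T_1})$ and $u_{j,t}=(w_{j,t}-w_j^*)/\sigma$. After $T_1$ the clock advances by $O^*(\sigma^6)$, so Claim 5 gives $\|u_{j,t}\|\lesssim1$.

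Equip the tuples $u=(u_j)$ with the inner product $\operatorname{avg}_ju_j\cdot u_j'$. Let $Ju$ be the centered part of
$$\operatorname{avg}_ja_j\mathbf 1[w_j^*\cdot x>0]\,u_j\cdot x .$$
Then $\|J\|\le1$. The neurons $w_j^*$ are paired and $|\epsilon_t|\le\sigma^4$, so Claim 1 and (3) give
$$\tilde R_t=Ju_t-y+O^*(\sqrt\sigma),\qquad u_{t+1}=u_t-\eta\sigma^2J^*(Ju_t-y)+O^*(\sigma^{5/2}).$$

The map $I-\eta\sigma^2J^*J$ is nonexpansive. Hence $u_T$ is within $O^*(\sqrt\sigma)$ of the iterate of exact GD on $\frac12\|Ju-y\|^2$, started from $u_{T_1}$. The standard bound for GD on a smooth convex function then gives, for every $u^\circ$,
$$\|\tilde R_T\|\le\|Ju^\circ-y\|+\frac{\|u_{T_1}-u^\circ\|}{\sigma\sqrt{T-T_1}}+O^*(\sqrt\sigma).$$

Choose $u_j^\circ=a_j\alpha(\psi_j)\,w_j^*/N(w_j^*)$, so that $\|u_{T_1}-u^\circ\|\le\Lambda+2B$. Then $Ju^\circ$ is the centered part of $\operatorname{avg}_j\alpha(\psi_j)[b_j\cdot z]_+$, where $b_j=\Sigma^{1/2}w_j^*/N(w_j^*)$.

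By Claim 4, $Pb_j$ has direction $\psi_j$. Its squared norm is $\xi_j/(2-\xi_j)$, where $\xi_j=\xi_j(s_{T_1})$. Therefore $\|b_j-\psi_j\|\le2\sqrt{1-\xi_j}$. Since $y$ is centered, (I4) and Claim 4 yield
$$\|Ju^\circ-y\|\le B\sigma+2B\operatorname{avg}_j\sqrt{1-\xi_j}\le B\sigma+B\,d^{(1-\beta)/2+o(1)}.$$
Adding $|A_T|\le\sigma$ completes the proof. ∎
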